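\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^\top}
\newcommand{\bmin}{\beta_{\min}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\hS}{\widehat{S}}
\newcommand{\rk}{\mathrm{rk}}

\begin{document}

\title{Adaptive and distribution-free optimality in\\variable selection under dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the sample complexity of exact variable selection in linear regression with dependent covariates, up to absolute constants and at every signal-to-noise ratio, without Gaussian or moment assumptions. We require only that sparse projections of the covariates have bounded densities and that the noise is independent of the covariates. One estimator attains the optimal rate without knowing the sparsity, an upper bound on it, the signal strength, or the laws of the design and the noise. Given a bound on the number of adversarially corrupted observations, it also pays the optimal price for them. This strengthens the Gaussian optimality theorem of Gao and Aragam and answers their question about adaptation to unknown sparsity. The main tool is a distribution-free confidence interval for a linear contrast, whose length has the parametric order even when the number of nuisance coefficients is proportional to the sample size.
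\end{abstract}

\section{Introduction}\label{sec:intro}
Variable selection asks which of $d$ covariates affect a response. In the linear model
\begin{align}\label{eq:lm}
Y=X\T\beta+\epsilon,\qquad \|\beta\|_0=s,
\end{align}
the task is to recover $S_*=\supp(\beta)$ from $n$ independent observations. When the covariates are strongly dependent, the conditions behind screening and convex relaxation can fail, and the first question is how many observations are needed by any method.

\citet{GA} study this question for $X\sim\cN(0,\Sigma)$ and $\epsilon\sim\cN(0,\sigma^2)$. Let $\bmin$ be a lower bound on the magnitudes of the nonzero coefficients, let $\omega$ be a lower bound on the conditional eigenvalues of $\Sigma$ (see Section~\ref{sec:prelim}), and put $\nu=\omega\bmin^2/\sigma^2$. Best subset selection (BSS) has error probability at most $\delta$ at a sample size which, for $s\le d/3$, has order
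\begin{align}\label{eq:N0}
N_0:=\frac{\log(d/\delta)}{\nu}+s\log\frac{ed}{s}+\log\frac1\delta .
\end{align}
This upper bound goes back to \citet{Wai}. The main theorem of \citet{GA} is that it is optimal up to a factor $\log s$, for bounded $\nu$ and fixed $\delta$. If only a bound $\bar s\ge s$ is available, they add the penalty $\omega\bmin^2/4$ per variable and obtain~\eqref{eq:N0} with $\bar s$ in place of $s$.

Three issues remain. The upper and lower bounds differ when $s\nu$ is large. The penalized estimator has to know the signal strength, and it pays for $\bar s$ even if $s$ is much smaller; adaptation to $s$ is posed there as an open problem. Finally, the analysis uses Gaussian tails, and BSS can need exponentially more data without them. We resolve all three with one estimator.

\subsection{Contributions}
\begin{itemize}
\item We consider all designs whose $2s$-sparse unit projections have density at most $\omega^{-1/2}$, and all independent noise laws that put half of their mass in an interval of length $2\sigma$. Neither needs any moments. The optimal sample complexity over this class is, up to absolute constants,
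\begin{align}\label{eq:N}
N:=\frac{\log(d/\delta)}{\log(1+\nu)}+\frac{s\log(ed/s)}{\log(1+s\nu)}+s+\log\frac1\delta
\end{align}
for all $s\le d/2$, $\nu>0$ and $\delta\le1/8$. The first three terms are already necessary for Gaussian data with independent covariates. Dependence and arbitrarily heavy tails together therefore cost only a constant factor and an additive $\log(1/\delta)$.
\item The rate is attained without knowledge of $s$, $\bar s$, $\bmin$, $\omega$ or $\sigma$. This includes the range $n\ll s\log(d/s)$, which~\eqref{eq:N0} does not reach. For discrete designs with a small-ball property, and for symmetric heteroscedastic noise, the same estimator attains~\eqref{eq:N0}.
\item If an adversary may replace $q$ observations, covariates included, the optimal sample complexity is of order $N+q(1+\nu^{-1/2})$. The estimator attains it with $\delta$ and $q$ as its only inputs besides the data.
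\item BSS can need order $d$ observations on an instance with bounded variances where our estimator needs order $\log d$.
\end{itemize}
These results concern sample size only. Like BSS, our estimator searches over subsets, and we make no claim of computational efficiency.

\subsection{Related work}
For independent Gaussian covariates and fixed $\delta$, the first two terms of~\eqref{eq:N} are the lower bound of \citet{WWR}. \citet{Rad} matched it by exhaustive search when $s$ is known and $1/s\lesssim\nu\lesssim1$, and \citet{SC} found sharp constants in some regimes. The closest work on adaptation is \citet{NT}. They attain the order~\eqref{eq:N0} adaptively and in polynomial time, and give a variant for heavy tails and outliers, but for independent covariates.

Support recovery under heavy-tailed noise has been studied through penalized convex losses, with restrictions on the conditioning and on the size of the covariates \citep{FFB,HH}. Much more is known about robust estimation in Euclidean or prediction norm \citep{Gao,PJL,DNS,MNW,LiuN,LiN,ZZZW}. Thresholding an estimate with squared error $\sigma^2s\log(ed/s)/(\omega n)$, however, guarantees recovery only for $n\gtrsim s\log(ed/s)/\nu$. For weak signals this loses a factor of about $s$. Avoiding the loss requires control of individual contrasts. \citet{LBE} obtain such control asymptotically for M-estimators in proportional dimension, with errors that are smooth Lipschitz functions of Gaussians. They also use symmetry of the errors to remove bias.

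We borrow several ideas. Our criterion is a version of regression depth \citep{RH}, whose estimation error was analyzed by \citet{Gao}. Differencing pairs of observations to symmetrize the noise is standard; see for instance \citet{PJL}. Our interval extends the intervals for a center of symmetry of \citet{Wal} and \citet{Noe}, with the blowing-up lemma \citep{AGK} replacing their exact calculations. The stability of nested quantile and depth regions is familiar from differential privacy \citep{DL,BGSUZ}. Our screening step uses least quantile fits \citep{Rou} and a sample compression argument \citep{LW}. Selecting the smallest model that is not rejected follows \citet{Lep}; see also the model confidence sets of \citet{ZFY}. To our knowledge, the interval of Lemma~\ref{lem:key} and the guarantee of Theorem~\ref{thm:ub} are new.

\subsection{Notation}
For $U\subseteq[d]=\{1,\dots,d\}$, let $\R^U$ be the space of vectors in $\R^d$ supported in $U$. Elements of $\{\pm1\}^U$ are also extended by zero. The Euclidean norm is $\|\cdot\|$, and $\sgn(0)=0$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\lesssim,\gtrsim,\asymp$ hide only such constants. The concentration function of a real random variable $\zeta$ is
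\[
Q(\zeta,t)=\sup_{a\in\R}\prob(|\zeta-a|\le t).
\]
Adding an independent variable to $\zeta$ cannot increase $Q$. If $\zeta'$ is an independent copy of $\zeta$, then $\prob(|\zeta-\zeta'|\le2t)\ge Q(\zeta,t)^2$.

\section{Preliminaries}\label{sec:prelim}
Throughout, $1\le s\le d/2$, $0<\delta\le1/8$, and $\bmin,\omega,\sigma>0$. The vector $\beta$ has exactly $s$ nonzero entries, each of magnitude at least $\bmin$.

The class $\cM$ of \citet{GA} consists of the laws~\eqref{eq:lm} with independent $X\sim\cN(0,\Sigma)$ and $\epsilon\sim\cN(0,\sigma^2)$, where $\Sigma\succ0$ and
\[
\lambda_{\min}(\Sigma_{S\setminus T\mid T})\ge\omega\qquad\text{for all distinct }S,T\text{ of size }s.
\]
Here $\Sigma_{A\mid T}$ is the conditional covariance of $X_A$ given $X_T$. Our main class $\cP$ consists of all laws~\eqref{eq:lm} with the following two properties.
\begin{itemize}
\item[(D)] For every unit vector $v$ with $\|v\|_0\le2s$ and every $t>0$, we have $Q(X\T v,t)\le2t/\sqrt\omega$.
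\item[(N)] The noise $\epsilon$ is independent of $X$, and $Q(\epsilon,\sigma)\ge1/2$.
\end{itemize}
Every noise law satisfies the inequality in (N) for some $\sigma$. We also consider a larger class $\cP_0$, defined by the following properties.
\begin{itemize}
\item[(D$_0$)] For every unit vector $v$ with $\|v\|_0\le2s$, we have $Q(X\T v,\sqrt\omega/4)\le1/2$.
\item[(N$_0$)] Either (N) holds, or the law of $\epsilon$ given $X$ is symmetric about zero and $\prob(|\epsilon|\le\sigma\mid X)\ge1/2$ almost surely.
\end{itemize}

These classes satisfy $\cM\subset\cP\subset\cP_0$. To check the first inclusion, cover the support of a $2s$-sparse unit vector $v$ by disjoint sets $S,T$ of size $s$ with $\|v_S\|^2\ge1/2$. Then $v\T\Sigma v\ge v_S\T\Sigma_{S\mid T}v_S\ge\omega/2$, so $X\T v$ has density at most $(\pi\omega)^{-1/2}$.

\begin{remark}
Condition (D) bounds the spread of $X$ from below only. It survives the addition of any independent random vector to $X$, such as heavy-tailed latent factors. Independent standard Cauchy covariates satisfy (D) with $\omega=1$. Condition (D$_0$) also allows discrete designs, such as independent random signs.
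\end{remark}

Fix an integer $q\ge0$. An adversary, who may be randomized and who sees the law and the entire sample, replaces at most $q$ observations by arbitrary ones. The usual problem is the case $q=0$. The \emph{sample complexity} $n^*(\mathcal C)$ of a class $\mathcal C$ is the least $n$ for which some estimator has $\prob(\hS\ne S_*)\le\delta$ for every law in $\mathcal C$ and every adversary. In this definition the estimator may know all the parameters of the class.

We work with differences $(x,y)=(X-X',Y-Y')$ of two independent observations. They satisfy $y=x\T\beta+\eta$ with $\eta=\epsilon-\epsilon'$. Under any law in $\cP_0$,
\begin{gather}
\eta\text{ is symmetric given }x,\label{eq:sym}\\
\prob(|\eta|\le2\sigma\mid x)\ge\tfrac14,\qquad
\prob\big(|x\T v|>\tfrac14\sqrt\omega\|v\|\big)\ge\tfrac12\quad\text{if }0<\|v\|_0\le2s.\label{eq:small}
\end{gather}
From disjoint pairs of observations we form two \emph{batches}, each consisting of $m=\lfloor n/4\rfloor$ differences, which we call rows. The adversary changes at most $q$ rows of each batch. We set $g=m/128$.

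\section{Distribution-free confidence bounds}\label{sec:ci}
Comparing two supports means testing a few coefficients in the presence of many others. This section constructs a test whose accuracy does not depend on the number of those others.

Let $Z=(x_i,y_i)_{i\le m}$ be a batch and let $U\subseteq[d]$. Measure the lack of fit of $b\in\R^U$ by
\[
F(b)=\frac12\max_{v\in\R^U}\sum_{i=1}^m\sgn(y_i-x_i\T b)\sgn(x_i\T v).
\]
Denote the level sets of $F$ and their support functions by
\[
V(h)=\{b\in\R^U:F(b)\le h\},\qquad \phi_h(u)=\sup_{b\in V(h)}u\T b .
\]
For $u\in\R^U$ and $r\ge0$, define
\begin{align}\label{eq:L}
L_Z(U,u,r)=\frac1{2g}\int_{3g}^{4g}\big[\phi_{h-r}(u)-\phi_{h+r}(-u)\big]\,dh
\end{align}
if $V(3g-r)$ is nonempty and $V(4g+r)$ is bounded. Otherwise set $L_Z(U,u,r)=-\infty$.

At $r=0$, this is the midpoint of the range of $u\T b$ over $V(h)$, averaged over $h$. Taking $r>0$ turns this estimate into a lower confidence bound for $u\T\beta$.

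\begin{lemma}\label{lem:key}
There is an absolute constant $c_1\in(0,2^{-17}]$ such that the following statements hold.
\begin{enumerate}
\item[(i)] If two batches $Z,Z'$ differ in at most $k$ rows, where $k\ge0$ is real, then $L_{Z'}(U,u,r+k)\le L_Z(U,u,r)$.
\item[(ii)] Let $Z$ have i.i.d.\ rows satisfying~\eqref{eq:sym}. For fixed $U\supseteq S_*$, $u\in\R^U$ and $r\ge0$,
\[
\prob\big(L_Z(U,u,r)>u\T\beta\big)\le2e^{-r^2/m}.
\]
\item[(iii)] Assume in addition~\eqref{eq:small} and $|U|\le2s\le c_1m$. There is an event $E_U$ of probability at least $1-e^{-c_1m}$ on which, for all $u\in\R^U$ and $r,r'\in[0,2g]$,
\[
L_Z(U,u,r)+L_Z(U,-u,r')\ge-\frac{1024\,\sigma\|u\|}{\sqrt\omega}\cdot\frac{r+r'}{m}.
\]
\end{enumerate}
\end{lemma}

See Appendix~\ref{app:key} for the proof. With $r=\sqrt{mt}\le2g$, the interval $[L_Z(U,u,r),-L_Z(U,-u,r)]$ covers $u\T\beta$ with probability at least $1-4e^{-t}$. On $E_U$ its length is at most $C\sigma\|u\|\sqrt{t/(\omega m)}$, with no term in $|U|$.

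The reason is as follows. Uniform convergence is used only to place the level sets in a ball of radius $8\sigma/\sqrt\omega$, a bound that does not improve with $m$. Changing one row moves each level by at most one. The average in~\eqref{eq:L} therefore telescopes, and it moves by only $O(\sigma\|u\|/(m\sqrt\omega))$. Concentration on the cube of noise signs then gives fluctuations of order $m^{-1/2}$, and symmetry identifies their center as $u\T\beta$.

\section{Optimality with unknown sparsity}\label{sec:opt}
The estimator uses the first batch to form a list of candidate supports and the second to choose among them. Both steps use the observed, possibly corrupted, rows. Put $c_0=c_1/4$.

\paragraph{Screening.} For $T\subseteq[d]$ and $1\le j\le6$, compute on the first batch
\[
\tau_j(T)=\min\Big\{t\ge0:\text{ some }b\in\R^T\text{ has }|y_i-x_i\T b|\le t\text{ for at least }\tfrac{jm}{32}\text{ rows}\Big\}.
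\]
The minimum is attained, as it is the least value of finitely many linear programs. Define a rank and a list by
\[
\rk(T)=\#\{T':|T'|=|T|,\ \tau_3(T')\le\tau_5(T)\},\qquad
\cL=\{T:|T|\le c_0m,\ \rk(T)\le e^{c_0m}\}.
\]
Using two different quantiles in the rank limits the adversary's influence on the list.

\paragraph{Testing.} For an integer $a\ge1$, let
\[
r_a=\min\big\{g,\sqrt{3ma\log(d/\delta)}\big\}.
\]
Let $Z$ be the second batch. We say that $T'$ \emph{refutes} $T$ if $A=T'\setminus T$ is nonempty and
\[
L_Z(T\cup T',u,r_{|A|}+q)>0\qquad\text{for some }u\in\{\pm1\}^A .
\]
The estimator $\hS_{\delta,q}$ is a member of $\cL$ of least cardinality among those that no member of $\cL$ refutes. Ties are broken lexicographically, and the output is $\emptyset$ if all members are refuted.

The list is needed because the events $E_U$ fail with probability up to $e^{-c_1m}$, whereas at sample size $N$ the number of supports can be far larger than $e^m$.

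\begin{lemma}\label{lem:list}
Suppose that $q\le m/32$.
\begin{enumerate}
\item[(i)] There is a family $\cL^\circ$, determined by the uncorrupted first batch, such that $\cL\subseteq\cL^\circ$ whatever the adversary does. It has at most $e^{2c_0m}$ members, each of size at most $c_0m$.
\item[(ii)] If the law is in $\cP$ and $m\ge CN$, or it is in $\cP_0$ and $m\ge CN_0$, then $\prob(S_*\in\cL)\ge1-\delta/2$.
\end{enumerate}
\end{lemma}

Appendix~\ref{app:list} proves this lemma. Together with Lemma~\ref{lem:key} it yields our main result.

\begin{theorem}\label{thm:ub}
There is an absolute constant $C$ such that, for all $d,s,\bmin,\omega,\sigma,\delta,q$ and every adversary,
\[
\prob(\hS_{\delta,q}=S_*)\ge1-\delta
\]
in each of the following cases:
\begin{enumerate}
\item[(a)] the law belongs to $\cP$ and $n\ge C\big[N+q(1+\nu^{-1/2})\big]$;
\item[(b)] the law belongs to $\cP_0$ and $n\ge C\big[N_0+q(1+\nu^{-1/2})\big]$.
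\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:ub}, uses the balance between signal and multiplicity that underlies the Gaussian analysis of \citet{Wai} and \citet{GA}. A competitor that misses $a$ true variables is one of at most $d^{2a}$ such sets, and it sets to zero a unit contrast whose true value is at least $\sqrt a\,\bmin$. Lemma~\ref{lem:key} makes this balance available without tail assumptions.

We next show that every term in case (a) is necessary.

\begin{theorem}\label{thm:lb}
For all $d,s,\bmin,\omega,\sigma,\delta,q$,
\[
n^*(\cM)\gtrsim\frac{\log(d/\delta)}{\log(1+\nu)}+\frac{s\log(ed/s)}{\log(1+s\nu)}+s+q(1+\nu^{-1/2}),
\qquad
n^*(\cP)\gtrsim\log\frac1\delta .
\]
\end{theorem}

Appendix~\ref{app:lb} derives this from the Fano argument of \citet{WWR} and standard two-point comparisons. Since $\cM\subset\cP$, the two theorems give the following.

\begin{corollary}\label{cor:opt}
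For all parameter values, $n^*(\cP)\asymp N+q(1+\nu^{-1/2})$, and $\hS_{\delta,q}$ attains this order simultaneously for all $s,\bmin,\omega,\sigma$. The same holds for the Gaussian class $\cM$ whenever $\nu\lesssim1$ or $\log(1/\delta)\lesssim s$.
\end{corollary}

\begin{remark}[Comparison of the rates]
The inequality $1/\log(1+z)\le1+1/z$ gives $N\lesssim N_0$. The ratio $N_0/N$ is unbounded: for $\nu=1$, $d=s^2$ and $\delta=1/8$, we have $N\asymp s$ and $N_0\asymp s\log s$. In the other direction, $N_0\le(2+\log(1+s\nu))N$. Thus case (b) is optimal up to constants when $s\nu\lesssim1$. For bounded $\nu$ it is optimal up to the factor $\log s$ that \citet{GA} allow.
\end{remark}

\begin{remark}[Adaptation]
In the unknown-sparsity class of \citet{GA}, the eigenvalue condition is imposed on all sets of size at most $\bar s$. A member of that class with sparsity $s\ge1$ belongs to $\cM$ at level $s$, so Theorem~\ref{thm:ub} applies at the true sparsity. Neither the sample size nor the design condition involves $\bar s$. The proof also covers $\beta=0$, where $n\ge C(\log(1/\delta)+q)$ suffices.
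\end{remark}

\section{Sample complexity lower bound for best subset selection}\label{sec:bss}
Recall that BSS returns a set of size $s$ with the least residual sum of squares. A better analysis of BSS could not give Theorem~\ref{thm:ub}, even with independent covariates, bounded variances and no corruption.

\begin{theorem}\label{thm:bss}
Let $s=\bmin=\omega=\sigma=1$, $q=0$ and $20\le n\le(d-1)/106$. There is a law in $\cP$, with independent centered covariates of variance $2$ and centered noise of variance $25$, under which BSS fails with probability at least $1/6$.
\end{theorem}

In the construction of Appendix~\ref{app:bss}, one irrelevant covariate happens to match one large value of the noise. On the same class, Theorem~\ref{thm:ub} requires only $n\ge C\log(d/\delta)$.

\section{Conclusion}
The Gaussian sample complexity of variable selection can be attained, up to constants and an additive $\log(1/\delta)$, under anti-concentration of the design and independence of the noise. Moment assumptions and knowledge of the model parameters are unnecessary, and each corrupted observation costs order $1+\nu^{-1/2}$ additional samples.

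Our constants are large, and we have not tried to optimize them. We do not know whether $N_0$ can be improved over the small-ball class $\cP_0$ when $s\nu$ is large. It is also open which additional conditions on the design would allow the same distribution-free guarantees in polynomial time.

\appendix

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}
\begin{proof}
We add the batch as a subscript to $F$ and $V$ where needed.

\emph{Part (i).} Each row contributes a number in $[-1/2,1/2]$ to the expression maximized in $F$. Hence $|F_Z(b)-F_{Z'}(b)|\le k$ for all $b$, and for every $h$,
\[
V_{Z'}(h-r-k)\subseteq V_Z(h-r),\qquad V_Z(h+r)\subseteq V_{Z'}(h+r+k).
\]
There is nothing to prove if $L_{Z'}(U,u,r+k)=-\infty$. Otherwise these inclusions show that $V_Z(3g-r)$ is nonempty and $V_Z(4g+r)$ is bounded. They also show that the integrand of $L_{Z'}(U,u,r+k)$ is pointwise at most that of $L_Z(U,u,r)$.

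\emph{Part (ii).} Condition on $(x_i,|\eta_i|)_{i\le m}$. By~\eqref{eq:sym}, the batch has the law of
\[
Z(\xi)=\big(x_i,\ x_i\T\beta+\xi_i|\eta_i|\big)_{i\le m},\qquad \xi\text{ uniform on }\{\pm1\}^m .
\]
Since $U\supseteq S_*$, we have $\beta\in\R^U$. For $\theta\in\R^U$, the residuals of $\beta-\theta$ in $Z(-\xi)$ are the negatives of the residuals of $\beta+\theta$ in $Z(\xi)$. Replacing $v$ by $-v$ in the definition of $F$ gives $F_{Z(-\xi)}(\beta-\theta)=F_{Z(\xi)}(\beta+\theta)$. Thus
\[
V_{Z(-\xi)}(h)=2\beta-V_{Z(\xi)}(h)\qquad\text{for all }h.
\]
It follows that $L_{Z(\xi)}(U,u,0)$ and $L_{Z(-\xi)}(U,u,0)$ either both equal $-\infty$ or sum to $2u\T\beta$. In both cases at least one of $\xi,-\xi$ belongs to
\[
B=\{\xi':L_{Z(\xi')}(U,u,0)\le u\T\beta\}.
\]
So $B$ contains at least half of the cube. If $\xi$ is within Hamming distance $r$ of some $\xi'\in B$, part (i) gives
\[
L_{Z(\xi)}(U,u,r)\le L_{Z(\xi')}(U,u,0)\le u\T\beta .
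\]
By Lemma~\ref{lem:cube}, this happens with probability at least $1-2e^{-r^2/m}$.

\emph{Part (iii).} For $\theta,v\in\R^U$, let $f_{\theta,v}(x,\eta)=\sgn(\eta-x\T\theta)\sgn(x\T v)$, and define
\[
E_U=\Big\{\sup_{\theta,v\in\R^U}\Big|\frac1m\sum_{i=1}^mf_{\theta,v}(x_i,\eta_i)-\E f_{\theta,v}\Big|\le\frac1{64}\Big\}.
\]
Each $f_{\theta,v}$ is a signed sum of four indicators of intersections of two open half-spaces in $\R^{|U|+1}$, possibly empty. These sets form a class of VC dimension at most $Cs$. Apply Lemma~\ref{lem:vc} with $t=1/512$, taking $c_1$ so small that its square-root term is also at most $1/512$. This gives $\prob(E_U^c)\le e^{-m/2^{17}}\le e^{-c_1m}$.

By~\eqref{eq:sym}, $\E f_{0,v}=0$ for every $v$. Hence $F(\beta)\le m/128=g$ on $E_U$.

Now let $R=8\sigma/\sqrt\omega$, take $\theta\in\R^U$ with $\|\theta\|\ge R$, and write $w=x\T\theta$. If $w=0$, then $f_{\theta,-\theta}=0$. If $w\ne0$, symmetry gives
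\[
\E[f_{\theta,-\theta}\mid x]=\prob(\eta<|w|\mid x)-\prob(\eta>|w|\mid x)\ge\prob(|\eta|<|w|\mid x).
\]
As $\theta$ is $2s$-sparse, \eqref{eq:small} yields $\E f_{\theta,-\theta}\ge\frac14\prob(|w|>2\sigma)\ge\frac18$. So on $E_U$ we have $F(\beta+\theta)\ge\frac m2(\frac18-\frac1{64})=7g$. We conclude that, on $E_U$,
\[
\beta\in V(h)\subseteq\{b:\|b-\beta\|\le R\}\qquad\text{for all }h\in[g,6g].
\]

In particular, $L_Z(U,u,r)$ is finite for $r\in[0,2g]$. The functions $\psi_\pm(h)=\phi_h(\pm u)\mp u\T\beta$ take values in $[0,R\|u\|]$ on $[g,6g]$. Therefore
\begin{align*}
2g\big[L_Z(U,u,0)-L_Z(U,u,r)\big]
&=\int_{3g}^{4g}\big[\psi_+(h)-\psi_+(h-r)\big]dh+\int_{3g}^{4g}\big[\psi_-(h+r)-\psi_-(h)\big]dh\\
&=\int_{4g-r}^{4g}\psi_+-\int_{3g-r}^{3g}\psi_++\int_{4g}^{4g+r}\psi_--\int_{3g}^{3g+r}\psi_-\\
&\le2rR\|u\|.
\end{align*}
Add the corresponding inequality for $(-u,r')$. Since $L_Z(U,u,0)+L_Z(U,-u,0)=0$ and $R/g=1024\sigma/(m\sqrt\omega)$, the claim follows.
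\end{proof}

\section{Proof of Lemma~\ref{lem:list}}\label{app:list}
\begin{proof}
Let $\tau_j^\circ$ denote $\tau_j$ computed on the uncorrupted first batch. Since at most $m/32$ rows are changed,
\begin{align}\label{eq:interlace}
\tau_j(T)\le\tau^\circ_{j+1}(T),\qquad \tau_j^\circ(T)\le\tau_{j+1}(T)\qquad(1\le j\le5).
\end{align}

\emph{Part (i).} Let $\rk^\circ(T)=\#\{T':|T'|=|T|,\ \tau_4^\circ(T')\le\tau_4^\circ(T)\}$, and define $\cL^\circ$ like $\cL$ with $\rk^\circ$ in place of $\rk$. If $T'$ is counted in $\rk^\circ(T)$, then
\[
\tau_3(T')\le\tau_4^\circ(T')\le\tau_4^\circ(T)\le\tau_5(T).
\]
So $\rk^\circ\le\rk$, and $\cL\subseteq\cL^\circ$. Among the members of $\cL^\circ$ of a given size, take one that maximizes $\tau_4^\circ$. Its rank $\rk^\circ$ counts all of them, so there are at most $e^{c_0m}$. Hence $|\cL^\circ|\le(1+c_0m)e^{c_0m}\le e^{2c_0m}$.

\emph{Part (ii).} In both cases $s\le c_0m\le m/32$ once $C$ is large. If $m\ge CN_0$, then $\rk(S_*)\le\binom ds\le e^{N_0}\le e^{c_0m}$, and $S_*\in\cL$ always.

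Suppose now that the law is in $\cP$ and $m\ge CN$. By~\eqref{eq:small} and Hoeffding's inequality, at least $6m/32$ uncorrupted rows have $|\eta_i|\le2\sigma$, except with probability $e^{-m/128}$. In that event $\tau_6^\circ(S_*)\le2\sigma$, and~\eqref{eq:interlace} gives
\[
\rk(S_*)\le W:=\#\{T:|T|=s,\ \tau_2^\circ(T)\le2\sigma\}.
\]
It remains to bound $W$, which depends only on uncorrupted rows.

Fix $T$ with $|T|=s$ and $|S_*\setminus T|=\ell\ge1$. For fixed $b\in\R^T$, the vector $\beta-b$ is $2s$-sparse and has norm at least $\sqrt\ell\,\bmin$. The residual $y-x\T b$ is the sum of $X\T(\beta-b)$ and an independent variable. By (D),
\begin{align}\label{eq:onerow}
\prob(|y-x\T b|\le2\sigma)\le4/\sqrt{\ell\nu}.
\end{align}

For $I\subseteq[m]$, consider the polyhedron
\[
K_I=\{b\in\R^T:|y_i-x_i\T b|\le2\sigma\text{ for all }i\in I\}.
\]
Let $b_I$ be its point of least norm, with $b_I=0$ if it is empty. If $\tau_2^\circ(T)\le2\sigma$, then $K_I\ne\emptyset$ for some $I$ with $|I|\ge m/16$. By the optimality conditions, $-b_I$ lies in the cone generated by the outer normals of the active constraints. By Carath\'eodory's theorem for cones, at most $s$ of these normals suffice. Hence $b_I=b_J$ for some $J\subseteq I$ with $|J|\le s\le m/32$.

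For a fixed pair $J\subseteq I$ of these sizes, the rows in $I\setminus J$ are independent of $b_J$, and there are at least $m/32$ of them. Each has a residual of magnitude at most $2\sigma$ at $b_J$ with the probability bounded in~\eqref{eq:onerow}. There are at most $3^m$ pairs, so
\[
\prob\big(\tau_2^\circ(T)\le2\sigma\big)\le3^m\Big(\frac{16}{\ell\nu}\Big)^{m/64}.
\]
There is an absolute constant $H$ such that the right side is at most $(1+\ell\nu)^{-m/128}$ whenever $\ell\nu\ge H$.

By Lemma~\ref{lem:entropy}, the number of sets $T$ with a given $\ell$ is
\[
\binom s\ell\binom{d-s}\ell\le(ed/\ell)^{2\ell}\le(1+\ell\nu)^{4N}.
\]
Take $m\ge512N$. Each $\ell$ with $\ell\nu\ge H$ then contributes at most $1$ to $\E W$, and each other $\ell$ contributes at most $(1+H)^{4N}$. Since $s\le N$,
\[
\E W\le1+s(1+H)^{4N}\le e^{C'N}
\]
for an absolute constant $C'$. Markov's inequality gives
\[
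\prob(S_*\notin\cL)\le e^{-m/128}+e^{C'N-c_0m}.
\]
As $N\ge\log(1/\delta)$, this is at most $\delta/2$ when $C$ is large.
\end{proof}

\section{Proof of Theorem~\ref{thm:ub}}\label{app:ub}
\begin{proof}
Both $N$ and $N_0$ are at least $\log(d/\delta)/\nu+s+\log(1/\delta)$. For large $C$, in either case, Lemma~\ref{lem:list} applies and
\begin{align}\label{eq:conds}
2s\le c_1m,\qquad 2q\le g,\qquad 5e^{-c_0m}\le\frac\delta4,\qquad
\sqrt{\frac{3\log(d/\delta)}{m\nu}}+\frac{q}{m\sqrt\nu}<\frac1{2048}.
\end{align}
Write $L$ for~\eqref{eq:L} on the observed second batch and $L^\circ$ for~\eqref{eq:L} on the uncorrupted second batch. Condition on the uncorrupted first batch. This fixes $\cL^\circ$ and leaves the law of the uncorrupted second batch unchanged.

\emph{Step 1: a good event.} Consider the following requirements, none of which involves the adversary.
\begin{itemize}
\item[(G1)] For every $T'\in\cL^\circ$ with $A=T'\setminus S_*$ of size $a\ge1$, and every $u\in\{\pm1\}^A$,
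\[
L^\circ(S_*\cup A,u,r_a)\le u\T\beta=0.
\]
\item[(G2)] For every $T\in\cL^\circ\setminus\{S_*\}$ with $|T|\le s$, the event $E_{S_*\cup T}$ holds and
\[
L^\circ(S_*\cup T,-u_T,r_a)\le-u_T\T\beta .
\]
Here $a=|S_*\setminus T|\ge1$, and $u_T$ equals $\sgn(\beta)$ on $S_*\setminus T$ and zero elsewhere.
\end{itemize}
By Lemma~\ref{lem:key}(ii), each displayed inequality fails with probability at most
\[
2e^{-r_a^2/m}\le2(\delta/d)^{3a}+2e^{-c_1m},
\]
where we used $g^2/m=2^{-14}m\ge c_1m$.

For a given $a$, (G1) contains at most $(2d)^a\le d^{2a}$ distinct inequalities. In (G2) we have $|T\setminus S_*|\le a$, so there are at most $s^a(d-s+1)^a\le d^{2a}$ inequalities. Over all $a$, the total number of inequalities is at most $|\cL^\circ|(2^{c_0m}+1)\le2e^{3c_0m}$. There are also at most $e^{2c_0m}$ events $E_{S_*\cup T}$, each with $|S_*\cup T|\le2s$. Since $c_1=4c_0$, the probability that (G1) or (G2) fails is at most
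\[
\sum_{a\ge1}4d^{2a}(\delta/d)^{3a}+5e^{3c_0m-c_1m}\le4\delta^3+5e^{-c_0m}\le\frac\delta2 .
\]
By Lemma~\ref{lem:list}, with probability at least $1-\delta$ both requirements hold and $S_*\in\cL\subseteq\cL^\circ$. We work on this event.

\emph{Step 2: $S_*$ is not refuted.} Let $T'\in\cL$ have $A=T'\setminus S_*$ of size $a\ge1$, and let $u\in\{\pm1\}^A$. Lemma~\ref{lem:key}(i) and (G1) give
\[
L(S_*\cup T',u,r_a+q)\le L^\circ(S_*\cup A,u,r_a)\le0 .
\]

\emph{Step 3: every other candidate of size at most $s$ is refuted.} Let $T\in\cL\setminus\{S_*\}$ have $|T|\le s$. Put $U=S_*\cup T$ and $a=|S_*\setminus T|$. Then $\|u_T\|=\sqrt a$, $u_T\T\beta\ge a\bmin$ and $r_a+2q\le2g$. Applying in turn Lemma~\ref{lem:key}(i), Lemma~\ref{lem:key}(iii) and (G2), we get
\begin{align*}
L(U,u_T,r_a+q)&\ge L^\circ(U,u_T,r_a+2q)\\
&\ge-L^\circ(U,-u_T,r_a)-\frac{2048\,\sigma\sqrt a}{\sqrt\omega}\cdot\frac{r_a+q}{m}\\
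&\ge a\bmin\Big(1-2048\,\frac{r_a+q}{m\sqrt{a\nu}}\Big).
\end{align*}
The last expression is positive by the definition of $r_a$ and~\eqref{eq:conds}. So $S_*$ refutes $T$.

Thus $S_*$ is the unique unrefuted member of $\cL$ of least cardinality, and $\hS_{\delta,q}=S_*$.

If $\beta=0$, then $S_*=\emptyset$ has rank one and always belongs to $\cL$. Only (G1) and Step~2 are needed, and $n\ge C(\log(1/\delta)+q)$ suffices for them.
\end{proof}

\section{Proof of Theorem~\ref{thm:lb}}\label{app:lb}
\begin{proof}
Suppose that an estimator has error at most $\delta$ with $n$ observations. We take $X\sim\cN(0,\omega I_d)$ throughout. In Steps~1--4 the noise is $\cN(0,\sigma^2)$, so the laws belong to $\cM$. The adversary acts only in Step~4.

\emph{Step 1: counting supports.} Let $\ell\in\{1,s\}$. Fix $s-\ell$ elements of the support and choose the rest uniformly among the $K=\binom{d-s+\ell}{\ell}\ge2$ possibilities. Let all nonzero coefficients equal $\bmin$. After the contribution of the fixed elements is subtracted, each response has variance $\sigma^2(1+\ell\nu)$. The design is independent of the support. The Gaussian maximum entropy bound therefore shows that the mutual information between the support and the data is at most $\frac n2\log(1+\ell\nu)$. By Lemma~\ref{lem:testing}(i),
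\[
n\gtrsim\frac{\log K}{\log(1+\ell\nu)}.
\]
For $\ell=1$ we have $K\ge d/2+1\ge\sqrt d$. For $\ell=s$ we have $\log K\ge s\log(d/s)\gtrsim s\log(ed/s)$.

\emph{Step 2: the confidence level.} Fix $S_0\subseteq[d]\setminus\{1,2\}$ of size $s-1$. For $j=1,2$, let $P_j$ be the law of one observation when $\beta$ equals $\bmin$ on $S_0\cup\{j\}$ and zero elsewhere. The Hellinger affinity of these laws is
\[
\rho=\E\exp\Big(-\frac{\bmin^2(X_1-X_2)^2}{8\sigma^2}\Big)=(1+\nu/2)^{-1/2}.
\]
Lemma~\ref{lem:testing}(ii) gives $4\delta\ge(1+\nu/2)^{-n}$. As $\delta\le1/8$, it follows that $n\log(1+\nu)\ge\frac13\log(1/\delta)$.

\emph{Step 3: the term $s$.} Step~2 gives $n\ge1$. Suppose that $n\le s-1$. Modify the two hypotheses by drawing $\beta_{S_0}\sim\cN(0,t^2I)$. Given the design matrix $\mathbf X$, the response vector under hypothesis $j$ has law
\[
\cN\big(\bmin\mathbf X_j,\ t^2\mathbf X_{S_0}\mathbf X_{S_0}\T+\sigma^2I_n\big).
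\]
Almost surely $\mathbf X_{S_0}\mathbf X_{S_0}\T\succ0$. So the total variation distance between these conditional laws tends to zero as $t\to\infty$. By dominated convergence, the same is true of the joint laws. The probability that some coordinate of $\beta_{S_0}$ has magnitude below $\bmin$ also tends to zero. The worst-case error is therefore at least $1/2$, a contradiction. Hence $n\ge s$.

\emph{Step 4: corruption.} Let $q\ge1$. The Kullback--Leibler divergence between $P_1$ and $P_2$ is $\nu$, so their total variation distance is at most $p=\min\{1,\sqrt\nu\}$. Couple samples from the two laws so that each pair of observations differs with probability at most $p$. If $np\le q/2$, the samples differ in at most $q$ places with probability at least $1/2$.

Under $P_1$, let the adversary draw the coupled sample and substitute it whenever this takes at most $q$ changes. The estimator then returns $S_0\cup\{2\}$ with probability at least $1/2-\delta>\delta$, a contradiction. Hence $n>q/(2p)\ge q(1+\nu^{-1/2})/4$.

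Steps~1--4 together prove the bound on $n^*(\cM)$.

\emph{Step 5: non-Gaussian noise.} Repeat Step~2 with noise that is zero with probability $1/2$ and is otherwise $\cN(0,\omega\bmin^2/2)$. Both laws belong to $\cP$. As measures, they dominate one half of the corresponding Gaussian laws with $\nu=2$. Their affinity is thus at least $\frac12\cdot2^{-1/2}$. Lemma~\ref{lem:testing}(ii) gives $4\delta\ge8^{-n}$, so $n\gtrsim\log(1/\delta)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:bss}}\label{app:bss}
\begin{proof}
Let $\beta=(1,0,\dots,0)$ and
\[
X_j=G_j+5\sqrt n\,B_j,\qquad \epsilon=5\sqrt n\,B_0 .
\]
All the $G_j$ and $B_j$ are independent, the $G_j$ are standard Gaussian, and the $B_j$ are symmetric with values in $\{0,\pm1\}$. Take $\prob(B_0\ne0)=1/n$ and $\prob(B_j\ne0)=1/(25n)$ for $j\ge1$. The variances are as stated, (N) holds, and the Gaussian component gives (D). Bold letters denote vectors of $n$ observations.

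With probability $(1-1/n)^{n-1}\ge1/e$, exactly one entry of $\mathbf B_0$ is nonzero. Condition on such a value of $\mathbf B_0$, and let $i$ be that entry. The residual sum of squares of the true support is
\[
25n\big(1-X_{i1}^2/\|\mathbf X_1\|^2\big).
\]
By exchangeability, the ratio has mean $1/n$. So this sum exceeds $12.5n$ except with probability at most $2/n\le1/10$.

Independently for each $j\ge2$, we have $\mathbf B_j=\mathbf B_0$ with probability
\[
\frac1{50n}\Big(1-\frac1{25n}\Big)^{n-1}\ge\frac1{53n}.
\]
Since $d-1\ge106n$, such a $j$ exists except with probability at most $e^{-2}$. For the first such $j$, the residual sum of squares of $\{j\}$ is at most $\|\mathbf Y-\mathbf X_j\|^2=\|\mathbf X_1-\mathbf G_j\|^2$. Given $j$, this has mean $3n$, so it is at most $12n$ except with probability at most $1/4$.

Therefore BSS fails with probability at least $e^{-1}(1-\frac1{10}-e^{-2}-\frac14)>1/6$.
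\end{proof}

\section{Auxiliary lemmas}\label{app:aux}
We use the bounded differences inequality \citep{McD}. Suppose that a function $f$ of $m$ independent variables changes by at most one when one variable changes. Then, for $t\ge0$, each of $\prob(f-\E f\ge t)$ and $\prob(f-\E f\le-t)$ is at most $e^{-2t^2/m}$. The following form of the blowing-up lemma is a standard consequence.

\begin{lemma}\label{lem:cube}
Let $\xi$ be uniform on $\{\pm1\}^m$, let $B$ contain at least half of the cube, and let $D$ be the Hamming distance from $\xi$ to $B$. Then $\prob(D\ge r)\le2e^{-r^2/m}$ for all $r\ge0$.
\end{lemma}
\begin{proof}
Put $\mu=\E D$. Bounded differences give $\frac12\le\prob(D=0)\le e^{-2\mu^2/m}$ and $\prob(D\ge r)\le e^{-2(r-\mu)_+^2/m}$. Multiply these inequalities and use $\mu^2+(r-\mu)_+^2\ge r^2/2$.
\end{proof}

The next lemma combines Theorem~8.3.23 of \citet{Ver} with bounded differences. We apply it to intersections of two open half-spaces in $\R^k$, whose VC dimension is at most $Ck$ by the Sauer--Shelah lemma.

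\begin{lemma}\label{lem:vc}
Let $\mathcal A$ be a class of sets of VC dimension at most $D$, where $D\ge1$. Let $P_m$ be the empirical measure of $m$ independent draws from $P$. For all $t\ge0$,
\[
\prob\Big(\sup_{A\in\mathcal A}|P_m(A)-P(A)|>C\sqrt{D/m}+t\Big)\le e^{-2mt^2}.
\]
\end{lemma}

The lower bounds use the inequalities of Fano and Le Cam \citep[Chapter~2]{Tsy}.

\begin{lemma}\label{lem:testing}
(i) Suppose that a uniform index in $[K]$, $K\ge2$, can be recovered from the data with error probability at most $1/8$. Then its mutual information with the data is at least
\[
\tfrac78\log K-\tfrac18\log8-\tfrac78\log\tfrac87\ge0.3\log K.
\]
(ii) If $\rho=\int\sqrt{dP_1\,dP_2}$, the two error probabilities of any test between $P_1^{\otimes n}$ and $P_2^{\otimes n}$ sum to at least $\rho^{2n}/2$.
\end{lemma}

The last lemma shows that $N$ controls every intermediate number of missed variables.

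\begin{lemma}\label{lem:entropy}
For $1\le\ell\le s$, we have $\ell\log(ed/\ell)\le2N\log(1+\ell\nu)$.
\end{lemma}
\begin{proof}
If $\ell\nu\le2$, then $\ell\nu\le2\log(1+\ell\nu)$. The claim follows from $\log(ed/\ell)\le\log(d/\delta)\le\nu N$.

If $\ell\nu>2$, put $z=s/\ell\ge1$. Both $\log(ed/s)$ and $\log(1+\ell\nu)$ are at least one, so
\[
\log(ed/\ell)\le(1+\log z)\log(ed/s),\qquad \log(1+s\nu)\le(1+\log z)\log(1+\ell\nu).
\]
Consequently
\[
\frac{\ell\log(ed/\ell)}{\log(1+\ell\nu)}\le\frac{(1+\log z)^2}{z}\cdot\frac{s\log(ed/s)}{\log(1+s\nu)}\le\frac4eN\le2N.\qedhere
\]
\end{proof}

\end{document}
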